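# COMPRESSIVE PHASE RETRIEVAL UNDER POISSON NOISE AND SATURATION: THE EXACT ASYMPTOTIC RISK OF THE BEST DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a unit-norm $k$-sparse signal in $\mathbb C^d$, $k\ge2$, can be recovered from $n$ phaseless Poisson counts that saturate at $\tau$ photons. The sensing vectors may be chosen freely and made arbitrarily bright. When $n/(k\log(e\tau d/k))\to\infty$, the minimax mean squared sine error over randomized non-adaptive designs is $(1+o(1))(k-1)/(nJ_\tau)$. The constant $J_\tau$ is explicit, with $J_1=\pi^2/6$ and $J_\tau=\tau+O(\sqrt\tau)$. A tractable estimator attains this limit by overexposing the sensor. For fixed $\tau$, every design that attains it must saturate almost all pixels on average. We also prove that with any fixed number $r$ of adaptive rounds, the best error attainable with fixed confidence has order $(k/(n\tau))^r$.

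***Index Terms*—** Compressive Phase Retrieval, Sensor Saturation, Variance Stabilization, Minimax Bounds

## 1. INTRODUCTION

An optical sensor discards the phase of the incident field, counts a Poisson number of photons, and stops counting when its capacity is reached. Brighter illumination suppresses Poisson noise but saturates more pixels. When light is plentiful, accuracy is therefore governed by the number of pixel readouts and their capacity. It is natural to ask what the best accuracy is, and which exposure achieves it.

Talegaonkar, Khirwadkar and Rajwade [1] used variance stabilization transforms (VSTs) to adapt the convex programs of [2] and [3] to Poisson data. Their error bounds concern unsaturated counts and do not decrease with $n$. They posed the combination of Poisson noise and saturation as an open problem.

For unsaturated counts and Gaussian sensing vectors, optimal rates are studied in [4] and [5]. Upper bounds for a spectral method with on/off detectors, the case $\tau=1$, appear in [6], and [7] treats one-bit estimators that tolerate distortions such as clipping. For real signals and noiseless one-bit data, [8] obtains the optimal squared error $(k/n)^2$ up to logarithms. Saturation of linear measurements is analysed in [9] and [10]. In optics, [11] computes the Fisher information of a saturating camera for a single parameter, and [12] builds an estimator from the weakest measurements. We know of no earlier result that gives the minimax error of phase retrieval from saturated Poisson counts.

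**Main Contributions:** For unit-norm complex $k$-sparse signals, $k\ge2$, we prove the following.

1. No non-adaptive design, however bright, has worst-case mean squared sine error below $(k-1)/(nJ_\tau+2k)$.
2. A randomized design with a tractable estimator attains this bound up to a factor $1+o(1)$ when $n\gg k\log(e\tau d/k)$. The unknown support has no first-order cost.
3. In the same range of $n$, the optimal error with a fixed number $r$ of adaptive rounds has order $(k/(n\tau))^r$ at fixed confidence.

## 2. PRELIMINARIES

### 2.1. Measurement model

Let $2\le k\le d$ and $\tau\ge1$ be integers, and let $\Sigma_k$ be the set of $k$-sparse unit vectors in $\mathbb C^d$. Given sensing vectors $a_1,\dots,a_n\in\mathbb C^d$, we observe independent counts

$$y_i=\min(N_i,\tau),\qquad N_i\sim\text{Poisson}(\lambda_i),\qquad \lambda_i=|a_i^Hx|^2. \tag{1}$$

The vectors $a_i$ may be random, and their norms are unrestricted. The error of a nonzero estimate $u$ is the squared sine

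$$\ell(u,x)=1-\frac{|u^Hx|^2}{\|u\|^2\|x\|^2}=\min_{c\in\mathbb C}\frac{\|cu-x\|^2}{\|x\|^2}. \tag{2}$$

For unit vectors this equals $\frac12\|uu^H-xx^H\|_F^2$, half the squared lifted error of [1]. We write $R=\inf\sup_{x\in\Sigma_k}\mathbb E\,\ell(\hat x,x)$, where the infimum runs over all non-adaptive designs and all estimators.

In an *$r$-round scheme*, the pixels are divided into $r$ batches of predetermined sizes. The sensing vectors of each batch may depend on the counts from earlier batches.

The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants such as $C_\varepsilon$ depend only on the indicated parameters.

### 2.2. The information in a saturating pixel

Let $p_y(\lambda)$, $0\le y\le\tau$, be the probability of reading $y$ at intensity $\lambda$. Define

$$t(y,\lambda)=\sqrt\lambda\,\frac{p_y'(\lambda)}{p_y(\lambda)},\qquad h(\lambda)=\mathbb E_\lambda t^2,\qquad W(\lambda)=\int_0^\lambda h,\qquad J_\tau=W(\infty). \tag{3}$$

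Thus $h(\lambda)$ is the fraction of the Poisson Fisher information that survives saturation.

**Lemma 1:** *The pixel constant*

The function $h$ extends smoothly to $[0,\infty)$ and satisfies $0<h\le1$. For $\lambda\ge2\tau$ we have $h(\lambda)\le5\lambda e^{-\lambda/8}$. Moreover,

$$J_\tau=\tau+\int_0^\infty\frac{\lambda\,p_{\tau-1}(\lambda)^2}{p_\tau(\lambda)}\,d\lambda\in[\tau,\ \tau+3\sqrt\tau],\qquad J_1=\frac{\pi^2}{6}. \tag{4}$$

The constant has an interpretation through variance stabilization [13]. The map $\mathcal V(\lambda)=\int_0^\lambda\sqrt{h(s)/s}\,ds$ makes the Fisher information equal to one. Without saturation it is the usual VST $2\sqrt\lambda$. In polar coordinates,

$$J_\tau=\frac1{4\pi}\int_{\mathbb C}\big|\nabla_z\mathcal V(|z|^2)\big|^2\,dz .$$

This is a Dirichlet energy in two real dimensions, so rescaling $z$ leaves it unchanged. Informally, brighter light makes unsaturated pixels rarer and more sensitive in equal measure.

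## 3. COMPRESSIVE PHASE RETRIEVAL FROM SATURATED COUNTS

Our method spends a small share of the pixels on finding the support and a pilot estimate. It overexposes the rest and applies one likelihood-based correction.

Fix a small $\varepsilon>0$, and put $b=\lfloor\varepsilon n\rfloor$, $I=\tau/\varepsilon$ and $L=\varepsilon^{-2}$. Let $t_L$ be $t$ clipped to $[-L,L]$, and let $h_L(\lambda)=\mathbb E_\lambda[t\,t_L]$. For $\zeta\ne0$ define

$$\psi(y,\zeta)=\frac{\zeta}{|\zeta|}\Big(t_L(y,|\zeta|^2)-\mathbb E_{|\zeta|^2}t_L\Big),\qquad K=\int_0^\infty h_L(\lambda)e^{-\lambda/I}\,d\lambda. \tag{5}$$

**Algorithm 1: Three-stage method**

1. *Support stage, $b$ pixels.* The entries of the $a_i$ are independent. Each is $0$ with probability $1-1/k$ and $\mathcal{CN}(0,\Gamma)$ otherwise, where $\Gamma=\tau n^3/k^2$. Let $S$ be the set of indices that lie in the support of no $a_i$ with $y_i=0$. Unless $1\le|S|\le2k$, return an arbitrary unit vector.
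2. *Pilot stage, $b$ pixels.* Take $a_i\sim\mathcal{CN}(0,\tau\,\mathrm{Id})$. Compute a spectral estimate on $S$ and refine it by $O(\log(e\tau))$ steps of (16), as specified in the proof of Lemma 3. Normalize the result to a unit vector $u$.
3. *Overexposed stage, $n'=n-2b$ pixels.* Take $a_i\sim\mathcal{CN}(0,I\,\mathrm{Id})$. With $\Pi$ the orthogonal projector onto $\mathbb C^S\cap u^\perp$, return

$$\hat x=u+\frac1{n'K}\sum_i\psi(y_i,a_i^Hu)\,\Pi a_i. \tag{6}$$

All sensing vectors are drawn independently in advance, so the design is non-adaptive. The computation consists of one eigenvector problem of dimension at most $2k$, matrix products, and evaluations of explicit scalar functions.

### 3.1. Performance bounds

Let $\sigma$ be the uniform distribution on the unit sphere of any fixed $k$-dimensional coordinate subspace.

**Theorem 1:** *Lower bound for all non-adaptive designs*

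For every non-adaptive design and every estimator, with $x\sim\sigma$,

$$\mathbb E\,\ell(\hat x,x)\ \ge\ \frac{k-1}{2k+\sum_i\mathbb E\,W(\lambda_i)}\ \ge\ \frac{k-1}{2k+nJ_\tau}. \tag{7}$$

The same holds for multimode pixels $\lambda_i=x^HM_ix$ with arbitrary $M_i\succeq0$.

**Theorem 2:** *The exact asymptotic risk*

Let $\varepsilon>0$ be smaller than a suitable absolute constant, and let $n\ge C_\varepsilon k\log(e\tau d/k)$. For every $x\in\Sigma_k$, Algorithm 1 satisfies

$$\mathbb E\,\ell(\hat x,x)\le(1+C\varepsilon)\frac{k-1}{nJ_\tau}. \tag{8}$$

Consequently, uniformly in $k$, $d$ and $\tau$,

$$R=(1+o(1))\,\frac{k-1}{nJ_\tau}\qquad\text{as }\ \frac{n}{k\log(e\tau d/k)}\to\infty. \tag{9}$$

**Corollary 1:** *Optimal designs saturate the sensor*

Fix $\tau$. For any sequence of non-adaptive designs and estimators attaining (9), the expected fraction of pixels with $y_i=\tau$ tends to one when $x\sim\sigma$.

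**Theorem 3:** *Bounds for $r$ rounds*

(a) For every $r$-round scheme in model (1) and every $\delta>0$, with $x\sim\sigma$,

$$\mathbb P\{\ell(\hat x,x)\le\delta\}\le\Big[\delta\,C^r\Big(1+\frac{n\tau}{rk}\Big)^r\Big]^{k-1}. \tag{10}$$

(b) Let $0<\gamma<1$ and $n\ge C_{r,\gamma}k\log(e\tau d/k)$. There is a tractable $r$-round scheme that, for each $x\in\Sigma_k$, achieves $\ell(\hat x,x)\le C_{r,\gamma}(k/(n\tau))^r$ with probability at least $1-\gamma$.

Part (a) rests on a bound for the number of signals that one round can distinguish. For arbitrary $a_1,\dots,a_n\in\mathbb C^k$, we show that

$$\sum_{y\in\{0,\dots,\tau\}^n}\ \sup_{\|x\|=1}\ \prod_{i=1}^np_{y_i}(|a_i^Hx|^2)\ \le\ \Big[C\Big(1+\frac{n\tau}{k-1}\Big)\Big]^{k-1}. \tag{11}$$

The left side is a Shtarkov sum [14]. The exponent on the right is the complex dimension $k-1$. Counting cells cut out by thresholds, as in the one-bit lower bound of [8], would instead raise $n$ to the real dimension $2k-2$.

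The proof of Theorem 1 follows the van Trees method [15], with a new information bound in the role of the Gill–Massar inequality [16]. Algorithm 1 uses the COMP rule of group testing [17], spectral initialization with fresh samples [18], and Le Cam's one-step correction [19]. Theorem 3(b) uses the idea of cancelling the current estimate, familiar from optical receivers [20] and adaptive one-bit sensing [21]. Full proofs follow the references.

## 4. AN EXAMPLE WITH ON/OFF DETECTORS

Take $\tau=1$ and $a_i\sim\mathcal{CN}(0,I\,\mathrm{Id})$ with any $I>0$. Then $\lambda_i$ is exponential with mean $I$, and $h(\lambda)=\lambda/(e^\lambda-1)$. The information per pixel in (7) is

$$\mathbb E\,W(\lambda_i)=\int_0^\infty h(\lambda)e^{-\lambda/I}d\lambda=\sum_{j\ge1}(j+1/I)^{-2}.$$

| Mean intensity $I$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Saturated fraction | 0.50 | 0.67 | 0.91 | 0.99 | $\to1$ |
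| $\mathbb E\,W(\lambda_i)$ | 0.645 | 0.935 | 1.433 | 1.621 | $\to1.645$ |

**Observations and Comments** The exposure $I=1$ makes each output an unbiased bit. By (7) and (9), its error is asymptotically at least $2.55$ times the optimum.

Avoiding saturation is also costly for large $\tau$. A Gaussian pixel saturates with probability $(1+1/I)^{-\tau}\ge e^{-\tau/I}$. Keeping the expected number of saturated pixels below one forces $I\le\tau/\log n$. Since $W(\lambda)\le\lambda$, this reduces the information per pixel by a factor of at least $\log n$.

## 5. DISCUSSION AND FUTURE WORK

Equation (9) gives the exact asymptotic accuracy of saturating pixels in non-adaptive complex phase retrieval. Theorem 3 shows that each further round of adaptivity gains another factor of order $k/(n\tau)$.

These results count pixels and do not limit the radiation dose. For example, the support stage uses mean intensity $\tau(n/k)^3$. The signal norm is known, and the upper bounds hold for each fixed signal. They require a designed measurement system, so they do not cover sparse recovery from purely i.i.d. Gaussian or Fourier measurements. We have not determined the leading constant for $r\ge2$, or the corresponding limits for real signals.

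## SUPPLEMENTAL MATERIAL

### A. Proof of Lemma 1 and two Poisson estimates

Put $T=(N-\lambda)/\sqrt\lambda$. Differentiating the Poisson probabilities gives $t=\mathbb E[T\mid y]$. Hence $\mathbb Et=0$, $h\le\mathbb ET^2=1$, and $\mathbb Et^4\le\mathbb ET^4=3+1/\lambda$.

Each $p_y$ is $\lambda^y$ times a positive analytic function. Therefore $h=\sum_y\lambda (p_y')^2/p_y$ is smooth on $[0,\infty)$, with $h(0)=1$. Its $y=0$ term is $\lambda e^{-\lambda}$, so $h>0$.

The Chernoff bound gives

$$\mathbb P(N\le\tau)\le e^{-\lambda/8},\qquad p_\tau(\lambda)\ge1/5\qquad(\lambda\ge2\tau). \tag{12}$$

In this range $T^2\le\lambda$ on $\{N<\tau\}$. Using $\mathbb ET=0$ and Cauchy–Schwarz,

$$h=\mathbb E[T^2\mathbf 1_{N<\tau}]+\frac{(\mathbb E[T\mathbf 1_{N<\tau}])^2}{p_\tau}\le\frac{\mathbb E[T^2\mathbf 1_{N<\tau}]}{p_\tau}\le5\lambda e^{-\lambda/8}.$$

Each level $y<\tau$ contributes $\int(y-\lambda)^2p_y(\lambda)\lambda^{-1}d\lambda=1$ to $J_\tau$. This is immediate for $y=0$. For $y\ge1$, it holds because $yp_y/\lambda$ is a Gamma density with mean and variance $y$.

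Next, $p_\tau'=p_{\tau-1}$ is the density of a Gamma variable $X$ of shape $\tau$. This gives the formula in (4). Since $p_\tau\, t(\tau,\lambda)^2\le1$, the integral in (4) is at most $\mathbb E[X^{1/2}p_\tau(X)^{-1/2}]$. The variable $p_\tau(X)$ is uniform on $[0,1]$, so Hölder's inequality bounds this by $(\tau^2+\tau)^{1/4}3^{3/4}\le3\sqrt\tau$. Finally, $J_1=\int_0^\infty\lambda/(e^\lambda-1)\,d\lambda=\pi^2/6$. ∎

We also need the following form of variance stabilization. For derivatives in $z\in\mathbb C\cong\mathbb R^2$, uniformly in $z$ and $\tau$,

$$\sum_y\|\nabla_z\, p_y(|z|^2)\|\le2,\qquad\sum_y\|\nabla_z^2\,p_y(|z|^2)\|\le12. \tag{13}$$

Indeed, the unclipped probabilities $\pi_j(\lambda)$ satisfy $\pi_j'=\pi_{j-1}-\pi_j=\pi_j(j-\lambda)/\lambda$ and $\pi_j''=\pi_j((j-\lambda)^2-j)/\lambda^2$. Thus $\sum|\pi_j'|\le\min(2,\lambda^{-1/2})$ and $\sum|\pi_j''|\le2/\lambda$. The chain rule gives (13) for the $\pi_j$, and merging the levels $j\ge\tau$ cannot increase either sum.

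### B. Proofs of Theorem 1 and Corollary 1

Restrict the $M_i$ to the chosen subspace $\mathbb C^k$. We may assume that $\hat x$ is a unit vector in this subspace, since projecting and renormalizing does not increase the error.

Let $\nabla$ and $\Delta$ denote the gradient and Laplacian on the unit sphere. For $\lambda=x^HMx$ with $M\succeq0$,

$$\Delta\lambda=4(\operatorname{Tr}M-k\lambda),\qquad|\nabla\lambda|^2=4(x^HM^2x-\lambda^2). \tag{14}$$

Since $M^2\preceq(\operatorname{Tr}M)M$, we obtain $\lambda\Delta\lambda-|\nabla\lambda|^2\ge-4(k-1)\lambda^2$.

By Lemma 1, the vector field $(W(\lambda)/\lambda)\nabla\lambda$ is smooth. Where $\lambda>0$, its divergence is

$$\frac{h(\lambda)}\lambda|\nabla\lambda|^2+W(\lambda)\frac{\lambda\Delta\lambda-|\nabla\lambda|^2}{\lambda^2}.$$

Pixels with $M=0$ carry no information and may be discarded. Otherwise $\lambda>0$ almost everywhere. The divergence integrates to zero, so

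$$\int\frac{h(\lambda)}{\lambda}|\nabla\lambda|^2\,d\sigma\le4(k-1)\int W(\lambda)\,d\sigma .$$

The integrand on the left is the trace of the Fisher information of one pixel. Let $P_y(x)=\prod_ip_{y_i}(\lambda_i)$ and $\Omega=\sum_i\mathbb EW(\lambda_i)$. Given $x$ and the design, the pixel scores are independent and centered. Hence

$$\mathbb E|\nabla\log P_y(x)|^2\le4(k-1)\Omega .$$

Put $f_y(x)=|\hat x(y)^Hx|^2$ and $\rho=\mathbb E(1-f_y(x))=\mathbb E\,\ell(\hat x,x)$. By (14), $\Delta f_y=4(1-kf_y)$ and $|\nabla f_y|^2\le4(1-f_y)$. Integrate by parts for each $y$, and then average over any external randomness. This gives

$$4(k-1-k\rho)=-\mathbb E\,\Delta f_y=\mathbb E\langle\nabla\log P_y,\nabla f_y\rangle\le4\sqrt{(k-1)\Omega\rho}.$$

If the left side is negative, then $\rho>(k-1)/k$ and (7) holds. Otherwise, squaring gives $(k-1)^2-2k(k-1)\rho\le(k-1)\Omega\rho$. This is the first inequality in (7), and the second follows from $W\le J_\tau$. ∎

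For Corollary 1, equations (7) and (9) force $n^{-1}\sum_i\mathbb E[J_\tau-W(\lambda_i)]\to0$. Since $h>0$, we have $J_\tau-W(\Lambda)>0$ for every finite $\Lambda$. The expected fraction of pixels with $\lambda_i\le\Lambda$ therefore tends to zero. The claim follows because $p_\tau(\Lambda)$ increases to one as $\Lambda\to\infty$. ∎

### C. Proof of Theorem 2

Write $x_S$ for $x$ with its entries outside $S$ set to zero. Put $\eta=\|x-x_S\|$ and $\operatorname{dist}(u,x)=\min_{|c|=1}\|cu-x\|$.

**Lemma 2:** *Support stage*

For any $\Gamma>0$ and $x\in\Sigma_k$, the support stage with $b$ pixels satisfies

$$\mathbb E|S\setminus\operatorname{supp}x|\le de^{-b/(4k)},\qquad\mathbb E\eta^2\le b/\Gamma .$$

*Proof.* Let $j\notin\operatorname{supp}x$. A given sensing vector involves $j$ and misses $\operatorname{supp}x$ with probability at least $k^{-1}(1-1/k)^k\ge1/(4k)$. Such a pixel reads zero and removes $j$. This proves the first bound.

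Now let $x_j\ne0$. Conditionally on a support of $a_i$ that contains $j$, the variable $a_i^Hx$ is complex Gaussian with variance $s\ge\Gamma|x_j|^2$. The pixel then reads zero with probability $1/(1+s)$. Thus $|x_j|^2\,\mathbb P(j\notin S)\le b/(k\Gamma)$. Sum over the at most $k$ such indices. ∎

**Lemma 3:** *Pilot stage*

Fix $S$ with $1\le|S|\le2k$, and $x\in\mathbb C^d$ with $1\le\|x\|^2\le2$. From $b\ge Ck\log(e\tau)$ pixels with $a_i\sim\mathcal{CN}(0,\tau\,\mathrm{Id})$, and without knowing $\|x\|$, one can compute a nonzero $u\in\mathbb C^S$ with

$$\|\operatorname{dist}(u,x)\|_{L^4}\le C\Big(\sqrt{k/(b\tau)}+\eta\Big).$$

*Proof.* All iterates will have squared norm in $[1,2]$, so we may assume $\eta\le1/2$.

Let $\mu(\lambda)=\mathbb E_\lambda y$. Then $\mu'(\lambda)=\mathbb P(N<\tau)$ lies between $(1-\lambda/\tau)_+$ and $1$. With $Z$ standard exponential, put $m(s)=\mathbb E\mu(\tau sZ)/\tau$. For $s\in[1,2]$,

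$$1\ge m'(s)=\mathbb E[Z\mu'(\tau sZ)]\ge\mathbb E[Z(1-2Z)_+]\ge1/40 .$$

Set $g=a/\sqrt\tau$ and $s=\|x\|^2$. Unitary invariance and the identity $\mathbb E[(Z-1)f(Z)]=\mathbb E[Zf'(Z)]$ give

$$\mathbb E[y/\tau]=m(s),\qquad\mathbb E[(y/\tau)gg^H]=m(s)\,\mathrm{Id}+m'(s)\,xx^H. \tag{15}$$

*Initialization.* Let $u_0\in\mathbb C^S$ be a leading unit eigenvector of the average of $(y_i/\tau)g_{i,S}g_{i,S}^H$ over $\lfloor b/3\rfloor$ pixels. For a unit vector $v$, the variable $(y/\tau)|g^Hv|^2$ is dominated by a standard exponential. Apply Bernstein's inequality on a $1/4$-net of size at most $9^{4k}$. With probability at least $1-2e^{-cb}$, the average is within $1/160$ of its mean in operator norm. On this event, (15) gives

$$|u_0^Hx|^2\ge\|x_S\|^2-80/160\ge1/4 .$$

The complementary event contributes at most $Ce^{-cb}\le C(b\tau)^{-2}$ to the fourth moment, by the assumption on $b$. We may therefore condition on a $u_0$ with $|u_0^Hx|\ge1/2$.

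*Refinement.* Given an iterate $u$ and $b'$ fresh pixels, let $\rho_i=(y_i-\mu(|a_i^Hu|^2))/\tau$ and

$$v=m'(\|u\|^2)\,uu^Hu_0+\frac1{b'}\sum_i\rho_i\,(g_{i,S}\,g_i^Hu_0-u_0),\qquad\hat m=m(\|u\|^2)+\frac1{b'}\sum_i\rho_i. \tag{16}$$

Let $\hat s\in[1,2]$ minimize $|m(\hat s)-\hat m|$. The next iterate is $u^+=\sqrt{\hat s}\,v/\|v\|$, with any direction in $\mathbb C^S$ used if $v=0$.

Apply (15) to both $x$ and $u$. Conditionally on $u$, we get $\mathbb E\hat m=m(s)$ and $\mathbb Ev=\beta x_S$, where $\beta=m'(s)x^Hu_0$ and $|\beta|\ge1/80$. Therefore

$$\operatorname{dist}(u^+,x)\le|\sqrt{\hat s}-\sqrt s|+2\|v/\beta-x\|\le C|\hat m-\mathbb E\hat m|+C\|v-\mathbb Ev\|+2\eta .$$

The function $\mu$ is 1-Lipschitz. Given $\lambda$, we also have $\|y-\mu(\lambda)\|_{L^8}\le2\|N-\lambda\|_{L^8}\le C(1+\sqrt\lambda)$. It follows that

$$\|\rho_i\|_{L^8}\le C(\operatorname{dist}(u,x)+\tau^{-1/2}).$$

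The vector multiplying $\rho_i$ in (16) has $L^8$ norm at most $C\sqrt k$. For centered i.i.d. vectors, $\mathbb E\|\sum_{i\le b'}\xi_i\|^4\le3b'^2\,\mathbb E\|\xi_1\|^4$. Hölder's and Minkowski's inequalities now give an absolute constant $C_1$ with

$$\|\operatorname{dist}(u^+,x)\|_{L^4}\le C_1\sqrt{k/b'}\,\big(\|\operatorname{dist}(u,x)\|_{L^4}+\tau^{-1/2}\big)+2\eta .$$

Start at $u_0$ and take $\lceil\log_2\tau\rceil$ steps with $b'=\lceil4C_1^2k\rceil$. These use at most $b/3$ pixels and bring the $L^4$ error to at most $4\tau^{-1/2}+4\eta$. One more step with $b'=\lfloor b/3\rfloor$ proves the lemma. ∎

**Lemma 4:** *Overexposed stage*

For small $\varepsilon$ we have $K\ge(1-C\varepsilon)J_\tau$. Fix $S$ and unit vectors $x$ and $u\in\mathbb C^S$. With $q=|S|-1$ and $\delta^2=\ell(u,x)$, the estimate (6) satisfies

$$\mathbb E\,\ell(\hat x,x)\le\frac{q}{n'K}\big(1+C_\varepsilon\sqrt\tau\,\delta\big)+C_\varepsilon\min(\delta^2,\tau\delta^4)+\eta^2. \tag{17}$$

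*Proof.* The moment bounds in Section A give $0\le h-h_L\le\min\{1,(3+1/\lambda)/L^2\}$. Lemma 1 gives $\int\lambda h\le C\tau^2$. Splitting the integral of $(h-h_L)e^{-\lambda/I}$ at $1/L$, we find

$$J_\tau-K\le\frac1I\int_0^\infty\lambda h(\lambda)\,d\lambda+\frac1L+\frac{(3+L)I}{L^2}\le C\varepsilon\tau .$$

This proves the first claim. In particular, $I/K\le2/\varepsilon$.

Choose the phase of $x$ so that $x=\alpha u+w$, with $\alpha=\sqrt{1-\delta^2}$, $w\perp u$ and $\|w\|=\delta$. Write $\hat x=u+\hat w$. By (2),

$$\ell(\hat x,x)\le\|\alpha\hat x-x\|^2=\|\alpha\hat w-\Pi w\|^2+\eta^2. \tag{18}$$

For one pixel, put $\zeta=a^Hu$ and $z=a^Hx=\alpha\zeta+a^Hw$. The component of $a$ orthogonal to $u$ is independent of $\zeta$, and $\mathbb E|z-\zeta|^2\le2I\delta^2$. Define

$$F(z,\zeta)=\sum_yp_y(|z|^2)\,\psi(y,\zeta),\qquad V(z,\zeta)=\sum_yp_y(|z|^2)\,|\psi(y,\zeta)|^2 .$$

Since $|\psi|\le2L$, equation (13) bounds their first two derivatives in $z$ by $C_\varepsilon$. Let $\partial_z$ be the Wirtinger derivative in the first argument. From (3) and (5),

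$$\partial_zF(\zeta,\zeta)=h_L(|\zeta|^2),\qquad V(\zeta,\zeta)\le h_L(|\zeta|^2),\qquad\mathbb E\,h_L(|\zeta|^2)=K/I .$$

*Bias.* Gaussian integration by parts, conditionally on $\zeta$, gives $\mathbb E[\psi\,\Pi a]=I\,\mathbb E[\partial_zF(z,\zeta)]\,\Pi w$. Hence $\mathbb E\hat w=\kappa\,\Pi w$, where

$$|\kappa-1|\le C_\varepsilon\,\mathbb E\min(1,|z-\zeta|)\le C_\varepsilon\min(1,\sqrt\tau\,\delta).$$

Since $1-\alpha\le\delta^2$, it follows that $\|\alpha\mathbb E\hat w-\Pi w\|^2\le C_\varepsilon\min(\delta^2,\tau\delta^4)$.

*Variance.* We have $V(z,\zeta)\le h_L(|\zeta|^2)+C_\varepsilon|z-\zeta|$. Also $\mathbb E\|\Pi a\|^2=qI$ and $\mathbb E\|\Pi a\|^4\le2q^2I^2$. Independence and Cauchy–Schwarz yield

$$\mathbb E\|\hat w-\mathbb E\hat w\|^2\le\frac{\mathbb E[V(z,\zeta)\|\Pi a\|^2]}{n'K^2}\le\frac q{n'K}\big(1+C_\varepsilon\sqrt\tau\,\delta\big).$$

Substituting both bounds in (18) proves (17). ∎

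*Completion of the proof.* Fix $\varepsilon$. Below, $o(\cdot)$ refers to $n/(k\log(e\tau d/k))\to\infty$, uniformly in $k,d,\tau$ and $x$. Put $\nu=k/(n\tau)$. By Lemma 1, $(k-1)/(nJ_\tau)$ lies between $\nu/8$ and $\nu$.

Lemma 2 gives $\mathbb E\eta^2\le k^2/(n^2\tau)=o(\nu)$. In particular, $\mathbb P(S=\emptyset)=o(\nu)$. By Markov's inequality,

$$\mathbb P\{|S|-1>(1+\varepsilon)(k-1)\}\le\frac{2d}{\varepsilon k}\,e^{-b/(4k)}=o(\nu).$$

Since $\ell\le1$, these two events contribute $o(\nu)$ to the risk.

Condition on any other $S$, and put $\theta^2=k/(b\tau)$. By (2) and Lemma 3, the pilot error satisfies $\|\delta\|_{L^4}\le C(\theta+\eta)$. Considering the cases $\eta\le\theta$ and $\eta>\theta$ separately gives

$$\mathbb E[\min(\delta^2,\tau\delta^4)\mid S]\le C(\tau\theta^4+\eta^2).$$

Now $\theta^2\le2\nu/\varepsilon$ and $\tau\theta^2=o(1)$. After averaging over these sets $S$, the last two terms of (17) are therefore $o(\nu)$, and the mean of $\sqrt\tau\,\delta$ is $o(1)$. Thus

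$$\mathbb E\,\ell(\hat x,x)\le\frac{(1+\varepsilon)(1+o(1))}{(1-2\varepsilon)(1-C\varepsilon)}\cdot\frac{k-1}{nJ_\tau}.$$

This proves (8). Since $\varepsilon$ is arbitrary, Theorem 1 then gives (9). ∎

### D. Proof of Theorem 3(a)

For a large absolute constant $C_2$, define

$$\omega(y,\lambda)=\mathbf 1_{y<\tau}+C_2(1+\lambda/\tau)^{-2}.$$

As a function of $\lambda$, this is positive, decreasing and log-convex.

**Lemma 5:** *Gaussian smoothing of one likelihood*

If $p_y(|z|^2)>0$ and $\xi\sim\mathcal{CN}(0,v)$, then

$$\log p_y(|z|^2)-\mathbb E\log p_y(|z+\xi|^2)\le v\,\omega(y,|z|^2+v). \tag{19}$$

*Proof.* Assume $v>0$ and put $s=|z|^2+v$. The function $e^{|z|^2}p_y(|z|^2)$ is a sum of squared moduli of monomials, so its logarithm is subharmonic. The left side of (19) is therefore at most $v$. This settles the case $y<\tau$. If $C_2\ge17^2$, it also settles the case $s\le16\tau$.

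Now let $y=\tau$ and $s>16\tau$. It suffices to bound the left side by $Cv\tau^2/s^2$. Put $G=-\log p_\tau\ge0$. For $\lambda\le2\tau$, the inequality $p_\tau\ge e^{-\lambda}(\lambda/\tau)^\tau$ gives $G\le\lambda+\tau\log(\tau/\lambda)$. For $\lambda\ge2\tau$, equation (12) gives $G\le5e^{-\lambda/8}$. Hence

$$\int_{\mathbb C}G(|z'|^2)\,dz'\le C\tau^2. \tag{20}$$

If $v\ge|z|^2$, bound the density of $\xi$ by $1/(\pi v)$. Then $\mathbb E\,G(|z+\xi|^2)\le C\tau^2/v\le Cv\tau^2/s^2$, as required.

Otherwise $|z|^2\ge s/2>8\tau$. We split $\mathbb E[G(|z+\xi|^2)-G(|z|^2)]$ into two regions.

- On $|\xi|>|z|/2$, the density of $\xi$ is at most $(\pi v)^{-1}e^{-|z|^2/(4v)}\le Cv/|z|^4$. By (20), this region contributes at most $Cv\tau^2/|z|^4$.
- On $|\xi|\le|z|/2$, the intensity $\lambda=|z+\xi|^2$ is at least $|z|^2/4>2\tau$. There (12) gives $|p_\tau'|,|p_\tau''|\le e^{-\lambda/8}$ and $p_\tau\ge1/5$. The Hessian of $G(|\cdot|^2)$ thus has norm at most $C\lambda e^{-\lambda/8}\le C/|z|^4$. The linear Taylor term averages to zero by symmetry, so this region contributes at most $Cv/|z|^4$. ∎

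**Proof of (11).** Put $q=k-1$ and $D=n\tau+q$, and write $P_y(x)$ for the likelihood. For $B\subseteq\{1,\dots,n\}$, let $A_B$ be the matrix with columns $a_i$, $i\in B$. Define

$$\Phi_y(x)=\sum_{|B|\le q}D^{-|B|}\det(A_B^HA_B)\prod_{i\in B}\omega(y_i,|a_i^Hx|^2),$$

where the empty set contributes one. We prove the two inequalities

$$\sum_y\int P_y\Phi_y\,d\sigma\le e^{(1+C_2)q},\qquad\sup_{\|x\|=1}P_y(x)\le\Big(\frac{e^3D}{q}\Big)^q\int P_y\Phi_y\,d\sigma. \tag{21}$$

Together they give (11).

*First inequality.* By independence of the pixels, summing over $y$ replaces each factor $\omega(y_i,\lambda_i)$ by $\bar\omega(\lambda_i)$, where

$$\bar\omega(\lambda)=\mathbb P_\lambda(N<\tau)+C_2(1+\lambda/\tau)^{-2},\qquad\int_{\mathbb C}\bar\omega(|z|^2)\,dz=\pi(1+C_2)\tau .$$

For $j\le q$, any $j$ orthonormal coordinates of $x\sim\sigma$ have density

$$\frac{q!}{\pi^j(q-j)!}\,(1-\|\cdot\|^2)^{q-j}\le(q/\pi)^j$$

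on the unit ball of $\mathbb C^j$. If $A_B$ has $j$ independent columns, the density of $A_B^Hx$ is therefore at most $(q/\pi)^j/\det(A_B^HA_B)$. The determinants cancel, so $B$ contributes at most $((1+C_2)q\tau/D)^j$. Sets with dependent columns contribute zero. The total is at most $(1+(1+C_2)q\tau/D)^n\le e^{(1+C_2)q}$.

*Second inequality.* Fix $y$ and $x$ with $P_y(x)>0$. Put $z_i=a_i^Hx$, and let $\tilde a_i$ be the projection of $a_i$ onto $x^\perp\cong\mathbb C^q$. Brouwer's theorem on $[0,1+C_2]^n$ provides numbers $\omega_i$ such that

$$Q=D\,\mathrm{Id}+\sum_i\omega_i\tilde a_i\tilde a_i^H,\qquad v_i=\tilde a_i^HQ^{-1}\tilde a_i,\qquad\omega_i=\omega(y_i,|z_i|^2+v_i).$$

Draw $\xi\sim\mathcal{CN}(0,Q^{-1})$ in $x^\perp$, and put $x'=(x+\xi)/\sqrt{1+\|\xi\|^2}$. Then

$$\tilde a_i^H\xi\sim\mathcal{CN}(0,v_i),\qquad\sum_i\omega_iv_i\le q,\qquad\mathbb E\|\xi\|^2\le q/D .$$

We need three estimates.

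(i) Each function $\lambda^{-\tau}p_j(\lambda)$ is nonincreasing. For $j=\tau$, this follows from its representation as $\int_0^1s^{\tau-1}e^{-s\lambda}ds/(\tau-1)!$. Dividing an intensity by $1+\|\xi\|^2$ therefore lowers its log-likelihood by at most $\tau\|\xi\|^2$. Lemma 5 gives

$$\mathbb E\log P_y(x')\ge\log P_y(x)-\sum_i\omega_iv_i-n\tau q/D\ge\log P_y(x)-2q .$$

(ii) Monotonicity, log-convexity and Jensen's inequality give $\mathbb E\log\omega(y_i,|a_i^Hx'|^2)\ge\log\omega_i$. The function $\log\Phi_y$ is convex and nondecreasing in the logarithms of these weights. A second application of Jensen's inequality gives

$$\mathbb E\log\Phi_y(x')\ge\log\sum_{|B|\le q}D^{-|B|}\det(A_B^HA_B)\prod_{i\in B}\omega_i\ge\log\det(Q/D).$$

The last step uses the Cauchy–Binet formula and the fact that projection does not increase Gram determinants.

(iii) Up to phase, almost every unit vector has the form $(x+\xi)/\sqrt{1+\|\xi\|^2}$ for a unique $\xi\in x^\perp$. Under $\sigma$, this coordinate has density $q!\,\pi^{-q}(1+\|\xi\|^2)^{-q-1}$. The relative entropy of $\mathcal{CN}(0,Q^{-1})$ with respect to that law is

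$$\mathrm{KL}=\log\det Q-q-\log q!+(q+1)\,\mathbb E\log(1+\|\xi\|^2)\le\log\det Q-q\log q+q .$$

Here we used $q!\ge(q/e)^q$ and $D\ge q+1$.

The function $P_y\Phi_y$ does not depend on the global phase. A change of measure and Jensen's inequality yield

$$\log\int P_y\Phi_y\,d\sigma\ge\mathbb E\log P_y(x')+\mathbb E\log\Phi_y(x')-\mathrm{KL}\ge\log P_y(x)-3q-q\log(D/q).$$

This proves (21), and hence (11). ∎

**Proof of (10).** Condition on any external randomness, and restrict the sensing vectors and the estimate to $\mathbb C^k$. For a fixed estimate, the set $\{x:\ell(\hat x,x)\le\delta\}$ has $\sigma$-measure at most $\delta^q$. Therefore

$$\mathbb P\{\ell(\hat x,x)\le\delta\}\le\delta^q\sum_y\sup_xP_y(x),$$

where $y$ is now the record of all rounds. The likelihood is a product over rounds, and its supremum is at most the product of their suprema. Given the past, each round has a fixed design to which (11) applies.

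Let the batch sizes be $n_1,\dots,n_r$. Summing from the last round backwards, and then using the AM–GM inequality, gives

$$\sum_y\sup_xP_y(x)\le\prod_{j=1}^r\Big[C\Big(1+\frac{n_j\tau}q\Big)\Big]^q\le\Big[C\Big(1+\frac{n\tau}{rq}\Big)\Big]^{rq}.$$

Since $q\ge k/2$, this proves (10). ∎

### E. Proof of Theorem 3(b)

Put $b=\lfloor n/(r+1)\rfloor$ and $\theta=\kappa\sqrt{k/(b\tau)}$, with $\kappa=\kappa(r,\gamma)\ge1$. Choose $\kappa$ so large that, whenever $\eta\le\sqrt{k/(b\tau)}$, the estimate of Lemma 3 has distance at most $\theta/4$ with probability at least $1-\gamma/(2r)$. This is possible by Markov's inequality. The assumption on $n$ ensures $\theta\le1/10$.

The first round consists of a support stage and a pilot stage, with $b$ pixels each. Take $\Gamma=4b\gamma^{-1}(b\tau/k)^r$. By Lemma 2, with probability at least $1-\gamma/2$,

$$1\le|S|\le2k,\qquad\eta\le(k/(b\tau))^{r/2}\le1/10 .$$

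Assume this event, and assume that all $r$ applications of Lemma 3 succeed. The total failure probability is at most $\gamma$. The first round then gives a unit vector $u\in\mathbb C^S$ with $\ell(u,x_S)\le\ell(u,x)\le\theta^2$.

Suppose that after $j$ rounds we have a unit vector $u\in\mathbb C^S$ with $\ell(u,x_S)\le\delta^2$, where $\delta=\theta^j$. On $\mathbb C^S$ define

$$U=\sqrt{3/2}\,\Big(uu^H+\frac1{2\delta}(\mathrm{Id}-uu^H)\Big).$$

Then $\|Ux_S\|^2/\|x_S\|^2\in[3/2,15/8]$, so $1\le\|Ux_S\|^2\le2$.

In the next round, use $b$ sensing vectors $a_i=Ug_i$ with $g_i\sim\mathcal{CN}(0,\tau\,\mathrm{Id})$ on $\mathbb C^S$. Since $a_i^Hx=g_i^HUx_S$, Lemma 3 applies to the signal $Ux_S$, which has no mass outside $S$. Up to phase, it returns $v=Ux_S+\xi$ with $\|\xi\|\le\theta/4$. Let $u^+$ be the normalization of $U^{-1}v=x_S+U^{-1}\xi$.

The component of $u$ orthogonal to $x_S$ has norm at most $\delta$, and $U^{-1}$ has norm at most $2\delta$ on $u^\perp$. The component of $U^{-1}\xi$ orthogonal to $x_S$ therefore has norm at most $3\delta\theta/4$. Also, $\|U^{-1}v\|\ge\|x_S\|-\theta/4\ge3/4$. Hence $\ell(u^+,x_S)\le(\delta\theta)^2$.

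After $r$ rounds, $\ell(\hat x,x_S)\le\theta^{2r}$. The quantity $\sqrt\ell$ is a multiple of the Frobenius distance between projectors, so it obeys the triangle inequality. Since $\ell(x_S,x)=\eta^2$, we conclude that

$$\ell(\hat x,x)\le(\theta^r+\eta)^2\le C_{r,\gamma}\Big(\frac{k}{n\tau}\Big)^r.\qquad∎$$
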